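\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage{hyperref}

\newcommand{\Lah}{\operatorname{Lah}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\pos}{pos}
\newcommand{\stirfir}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\newcommand{\stirsec}[2]{\genfrac{\{}{\}}{0pt}{}{#1}{#2}}
\newcommand{\rise}[2]{(#1)^{\overline{#2}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[$r$-Lah distribution: a Bernoulli comparison]{$r$-Lah distribution: a Bernoulli comparison and a short proof of the threshold theorem for random walk cones}
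\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the threshold theorem of Kabluchko and Steigenberger for the face numbers of cones spanned by random walks, including its Gaussian critical window. Up to a factor tending to $1$, the $r$-Lah probabilities are bounded by those of a sum of independent Bernoulli variables, one of which is a fair coin. This reduces the theorem to Lindeberg's central limit theorem. The strong threshold and the threshold for recovering monotone signals follow in a few lines.
\end{abstract}

\maketitle

\section{Introduction}
The purpose of this note is to simplify the proof of the main result of Kabluchko and Steigenberger~\cite{KS}, which answers the following question. Consider a random walk $S_i=\xi_1+\dots+\xi_i$ in $\R^d$ whose steps are independent and share a density that is symmetric about the origin. The cone
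\[
C_n^B\coloneqq\pos\{S_1,\dots,S_n\}
\]
consists of all linear combinations of $S_1,\dots,S_n$ with non-negative coefficients. The number $f_k(C_n^B)$ of its $k$-dimensional faces is at most $\binom nk$, because such a face is determined by its linear hull, which is spanned by $k$ of the $S_i$. How large can $n$ be, in terms of $d$, before most of these potential faces are lost? Godland and Kabluchko~\cite[Corollary~2.12]{GK} showed that, for $0\le k<d\le n$,
\begin{equation}\label{eq:faces}
\E\bigl[f_k(C_n^B)\bigr]=\frac{2\cdot k!}{n!}\sum_{j\in\{d-1,d-3,\dots\}}\stirfir{n}{j}_{\frac12}\stirsec{j}{k}_{\frac12},
\end{equation}
with the $r$-Stirling numbers recalled in Section~\ref{sec:stirling}. Starting from this formula, Kabluchko and Steigenberger~\cite[Theorem~4.1]{KS} proved that, for fixed $k$, the ratio $\E[f_k(C_n^B)]/\binom nk$ drops from $1$ to $0$ as $(k+\frac12)\log n$ passes $d$, with a Gaussian profile in a window of width $\sqrt d$. The study of such transitions goes back to Vershik and Sporyshev~\cite{VS} and to Donoho and Tanner~\cite{DT}.

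The proof in~\cite{KS}, which follows that of Kabluchko and Marynych~\cite{KM} for convex hulls, expresses~\eqref{eq:faces} through the $r$-Lah distribution and derives a central limit theorem from mod-Poisson convergence. That theorem alone does not give the critical window, since~\eqref{eq:faces} involves only every second value of $j$. To handle this, the distribution is shown to be log-concave, by real-rootedness and Newton's inequalities, and its mode is located with the Edgeworth expansions of~\cite{KMS}. The strong threshold~\cite[Theorem~4.3]{KS} is deduced from precise large deviations. Later, Iksanov, Kabluchko, Marynych and Wachtel~\cite[Theorem~7.1]{IKMW} obtained a more general central limit theorem by combining a stochastic representation with the case $r=0$ from~\cite{KM}.

We replace all of these tools by two observations. First, the trivial bound $k!\stirsec jk_r\le(k+r)^j$ compares the $r$-Lah distribution, point by point, with a single sum of independent Bernoulli variables, and it loses almost no mass. Second, the summand with index $k+1$ is a fair coin, and averaging over this coin turns the sum over every second value into a distribution function. The only results quoted in the proof are~\eqref{eq:faces}, which is also the starting point of~\cite{KS}, and Lindeberg's theorem.

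Bernoulli sums are not new to this subject. Kabluchko, Vysotsky and Zaporozhets~\cite[Remark~1.9]{KVZfaces} used them, with parameters depending on the face, to describe individual face probabilities of convex hulls. For $k=0$, where the threshold is due to~\cite{KVZ}, our comparison becomes an identity which appears in the work of Kabluchko and Tarasov~\cite[Eq.~(7)]{KT}. What we add is that a single Bernoulli sum does the job for every $k$, with an error of at most $k^2/n$.

Section~\ref{sec:stirling} collects the facts on $r$-Stirling numbers that we need, with proofs, and Section~\ref{sec:comparison} contains the comparison. The threshold theorems are proved in Section~\ref{sec:threshold}, the main one being Theorem~\ref{thm:weak}. Section~\ref{sec:sensing} records the consequence for compressed sensing.

\section{Preliminaries on \texorpdfstring{$r$}{r}-Stirling and \texorpdfstring{$r$}{r}-Lah numbers}\label{sec:stirling}
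For real $r\ge0$, the $r$-Stirling numbers of the two kinds are the non-negative numbers defined by
\begin{align}
\sum_{n\ge0}\stirfir nj_r\frac{x^n}{n!}&=\frac{1}{j!}\bigl(-\log(1-x)\bigr)^j(1-x)^{-r}, && j\in\N_0,\label{eq:first}\\
\sum_{j\ge0}\stirsec jk_r\frac{y^j}{j!}&=\frac1{k!}(\e^y-1)^k\,\e^{ry}, && k\in\N_0.\label{eq:second}
\end{align}
Both are taken to be $0$ for $j<0$. The $r$-Lah number is $L(n,k)_r\coloneqq\sum_j\stirfir nj_r\stirsec jk_r$. We write $\rise am=a(a+1)\cdots(a+m-1)$, with $\rise a0=1$. The following facts are classical; see~\cite{Broder,NR}.

\begin{lemma}\label{lem:facts}
Let $r\ge0$, and let $0\le k\le n$ and $j\ge 0$ be integers. Then:
\begin{enumerate}
\item[(a)] $\sum_i\stirfir ni_r t^i=\rise{t+r}{n}$;
\item[(b)] $k!\stirsec jk_r\le(k+r)^j$;
\item[(c)] $k!\,L(n,k)_r=\frac{n!}{(n-k)!}\rise{k+2r}{n-k}$;
\item[(d)] $\sum_i(-1)^i\stirfir ni_r\stirsec ik_r=0$ if $n>k$.
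\end{enumerate}
\end{lemma}

\begin{proof}
Multiplying~\eqref{eq:first} by $t^j$ and summing over $j$ gives $(1-x)^{-t-r}$, which proves~(a). Replacing $\e^y-1$ by $\e^y$ in~\eqref{eq:second} can only increase the Taylor coefficients, which proves~(b). Finally, multiply~\eqref{eq:first} by $k!\stirsec jk_r t^j$ and sum over $j$. By~\eqref{eq:second} with $y=-t\log(1-x)$, the result is
\[
\bigl((1-x)^{-t}-1\bigr)^k(1-x)^{-rt-r}.
\]
This equals $x^k(1-x)^{-k-2r}$ for $t=1$ and $(-x)^k$ for $t=-1$. Reading off the coefficient of $x^n/n!$ gives (c) and~(d).
\end{proof}

\begin{definition}[\cite{KS}]\label{def:lah}
Let $n\in\N$, $k\in\{0,\dots,n\}$ and $r\ge0$ satisfy $k+r>0$. We denote by $\Lah(n,k)_r$ a random variable with
\[
\P[\Lah(n,k)_r=j]=\frac{1}{L(n,k)_r}\stirfir nj_r\stirsec jk_r,\qquad j\in\Z.
\]
\end{definition}

\section{Comparison with a Bernoulli sum}\label{sec:comparison}
Let $n,k,r$ be as in Definition~\ref{def:lah}. Take independent $\{0,1\}$-valued random variables $\eta_1,\eta_2,\dots$ with
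\[
\P[\eta_i=1]=p_i\coloneqq\frac{k+r}{k+2r+i-1},
\]
and put
\[
Z_n\coloneqq\eta_1+\dots+\eta_n,\qquad q_n\coloneqq\prod_{i=1}^k\frac{n-k+i}{n+2r-1+i}.
\]
Note that $p_{k+1}=\frac12$, and that $q_n\to1$ as $n\to\infty$ with $k,r$ fixed.

\subsection{A pointwise bound}

\begin{proposition}\label{prop:domination}
For every $j\in\N_0$ we have $q_n\,\P[\Lah(n,k)_r=j]\le\P[Z_n=j]$.
\end{proposition}

\begin{proof}
By independence, $\E[t^{Z_n}]=\rise{(k+r)t+r}{n}/\rise{k+2r}{n}$. Parts (a), (b) and~(c) of Lemma~\ref{lem:facts}, in this order, give
\[
\P[Z_n=j]=\frac{\stirfir nj_r(k+r)^j}{\rise{k+2r}{n}}
\ge\frac{k!\stirfir nj_r\stirsec jk_r}{\rise{k+2r}{n}}
=q_n\,\P[\Lah(n,k)_r=j].\qedhere
\]
\end{proof}

\begin{remark}
The law of $Z_n$ is known as an $r$-Stirling distribution of the first kind; see~\cite[Definition~1.2 and Proposition~2.4]{IKMW}. Its generating function is proportional to the last term of the alternating sum in~\cite[Lemma~3.6]{KS}. In~\cite{KS} that term is shown to dominate asymptotically in a complex domain. Here we use instead that it dominates coefficient by coefficient.
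\end{remark}

\subsection{Central limit theorem}
Fix $k$ and $r$, put $\lambda_n\coloneqq(k+r)\log n$, and let $\Phi$ be the standard normal distribution function. Since $p_i=(k+r)/i+O(i^{-2})$, we have
\begin{equation}\label{eq:moments}
\E Z_n=\lambda_n+O(1),\qquad\Var Z_n=\lambda_n+O(1).
\end{equation}
By Lindeberg's theorem, a sum of independent, uniformly bounded random variables is asymptotically normal whenever its variance tends to infinity. As $\Phi$ is continuous, the distribution functions converge uniformly:
\begin{equation}\label{eq:clt}
\lim_{n\to\infty}\,\sup_{z\in\R}\,\biggl|\P[Z_n\le z]-\Phi\biggl(\frac{z-\lambda_n}{\sqrt{\lambda_n}}\biggr)\biggr|=0.
\end{equation}
Although it will not be needed, we note that~\cite[Theorem~3.13]{KS} follows at once.

\begin{corollary}
For fixed $k\in\N_0$ and $r\ge0$ with $k+r>0$, the law of $(\Lah(n,k)_r-\lambda_n)/\sqrt{\lambda_n}$ converges weakly to the standard normal law as $n\to\infty$.
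\end{corollary}

\begin{proof}
By Proposition~\ref{prop:domination}, $\P[\Lah(n,k)_r\in A]-\P[Z_n\in A]\le1-q_n$ for every $A\subseteq\Z$. So the total variation distance of the two laws tends to $0$, and~\eqref{eq:clt} applies.
\end{proof}

\section{Thresholds for the face numbers of random walk cones}\label{sec:threshold}
From now on $r=\frac12$ and $0\le k<d\le n$, so that
\[
p_i=\frac{k+\frac12}{k+i},\qquad q_n=\prod_{i=1}^k\Bigl(1-\frac{k}{n+i}\Bigr)\in\Bigl[1-\frac{k^2}{n},1\Bigr],\qquad\lambda_n=\Bigl(k+\frac12\Bigr)\log n.
\]
We remove the fair coin from $Z_n$ and write
\[
Y_n\coloneqq Z_n-\eta_{k+1},\qquad\rho\coloneqq\frac{\E[f_k(C_n^B)]}{\binom nk}\in[0,1].
\]

\begin{proposition}\label{prop:faces}
For all $0\le k<d\le n$,
\begin{equation}\label{eq:twosided}
q_n\,\rho\le\P[Y_n<d]\qquad\text{and}\qquad q_n(1-\rho)\le\P[Y_n\ge d].
\end{equation}
In particular, $\bigl|\rho-\P[Y_n<d]\bigr|\le k^2/n$.
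\end{proposition}

\begin{proof}
Let $X=\Lah(n,k)_{1/2}$, $D_-=\{d-1,d-3,\dots\}$ and $D_+=\{d+1,d+3,\dots\}$. Lemma~\ref{lem:facts}(c) gives $k!\,L(n,k)_{1/2}=n!\binom nk$, and Lemma~\ref{lem:facts}(d) says that $X$ has each parity with probability $\frac12$. Hence, by~\eqref{eq:faces},
\[
\rho=2\,\P[X\in D_-],\qquad 1-\rho=2\,\P[X\in D_+].
\]
Given $Y_n$, the variable $Z_n$ equals $Y_n$ or $Y_n+1$ with probability $\frac12$ each. Exactly one of these two values has the parity of $d-1$. It lies in $D_-$ if $Y_n<d$, and in $D_+$ otherwise. Therefore
\[
\P[Y_n<d]=2\,\P[Z_n\in D_-],\qquad\P[Y_n\ge d]=2\,\P[Z_n\in D_+].
\]
Summing Proposition~\ref{prop:domination} over $D_-$ and over $D_+$ proves~\eqref{eq:twosided}. By~\eqref{eq:twosided}, $\P[Y_n<d]$ lies in the interval $[q_n\rho,\,q_n\rho+1-q_n]$. This interval also contains $\rho$, and its length is at most $k^2/n$.
\end{proof}

We can now prove the main theorem, which is~\cite[Theorem~4.1]{KS}.

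\begin{theorem}[Weak threshold]\label{thm:weak}
Fix $k\in\N_0$. Suppose that $n=n(d)\ge d$ satisfies $(\log n)/d\to\gamma\in[0,\infty]$ as $d\to\infty$. Then
\[
\lim_{d\to\infty}\frac{\E[f_k(C_n^B)]}{\binom nk}=
\begin{cases}
1&\text{if }(k+\frac12)\gamma<1,\\
0&\text{if }(k+\frac12)\gamma>1.
\end{cases}
\]
If $(k+\frac12)\log n=d+c\sqrt d+o(\sqrt d)$ with $c\in\R$, then the limit is $\Phi(-c)$.
\end{theorem}

\begin{proof}
We have $\P[Z_n\le d-1]\le\P[Y_n<d]\le\P[Z_n\le d]$ and $n\ge d\to\infty$. So Proposition~\ref{prop:faces} and~\eqref{eq:clt} give
\[
\rho=\Phi\biggl(\frac{d-\lambda_n}{\sqrt{\lambda_n}}\biggr)+o(1).
\]
The argument of $\Phi$ equals $\sqrt d\,(u^{-1/2}-u^{1/2})$, where $u\coloneqq\lambda_n/d\to(k+\frac12)\gamma$. It tends to $+\infty$ in the first case and to $-\infty$ in the second. In the third case $u=1+(c+o(1))/\sqrt d$, and it tends to $-c$.
\end{proof}

The second inequality in~\eqref{eq:twosided} also yields~\cite[Theorem~4.3]{KS}.

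\begin{theorem}[Strong threshold]\label{thm:strong}
Fix $k\in\N_0$. Suppose that $n=n(d)\ge d$ satisfies $\e\,(k+\frac12)\log n\le d$ for all large $d$. Then, as $d\to\infty$,
\[
\P\biggl[f_k(C_n^B)=\binom nk\biggr]=1-O(n^{-1/2}).
\]
\end{theorem}

\begin{proof}
We have $\E[\e^{Y_n}]\le\prod_{i=1}^n(1+(\e-1)p_i)\le\exp((\e-1)\E Z_n)$. The variable $\binom nk-f_k(C_n^B)$ is a non-negative integer. Applying Markov's inequality to it, then~\eqref{eq:twosided}, and then Markov's inequality to $\e^{Y_n}$, we obtain
\[
\P\biggl[f_k(C_n^B)\ne\binom nk\biggr]\le n^k(1-\rho)\le\frac{n^k}{q_n}\P[Y_n\ge d]\le\frac{n^k}{q_n}\exp\bigl((\e-1)\E Z_n-d\bigr).
\]
By~\eqref{eq:moments} and $d\ge\e\lambda_n$, the right-hand side is $O(n^k\e^{-\lambda_n})=O(n^{-1/2})$.
\end{proof}

\begin{remark}
Since Proposition~\ref{prop:faces} is not asymptotic, the same proof gives the critical window when $k$ grows. Let $0\le k<d\le n$ vary so that $n\to\infty$ and $k=o(\sqrt n)$, and put
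\[
\mu\coloneqq\E Y_n=\Bigl(k+\frac12\Bigr)\sum_{i=1}^n\frac1{k+i}-\frac12.
\]
The sum is at least $\log\frac{n+k+1}{k+1}$, so $\mu/(k+1)\to\infty$. Moreover,
\[
0\le\mu-\Var Y_n\le\sum_{i\ge1}p_i^2\le\Bigl(k+\frac12\Bigr)^2\sum_{m>k}\frac1{m^2-\frac14}=k+\frac12.
\]
Thus $\Var Y_n\sim\mu\to\infty$. Lindeberg's theorem for triangular arrays and Proposition~\ref{prop:faces} now give $\rho=\Phi((d-\mu)/\sqrt\mu)+o(1)$. For other results with growing $k$, see~\cite[Sections~5 and~6]{KM} and~\cite[Section~7]{IKMW}.
\end{remark}

\section{Application to the recovery of monotone signals}\label{sec:sensing}
We finish with the compressed sensing model of~\cite[Section~5]{KS}, which is an instance of the framework of~\cite{DT}. Let $B^{(n)}=\{x\in\R^n:x_1\ge\dots\ge x_n\ge0\}$. Given $a_1,\dots,a_k>0$, draw a $k$-element subset $\{i_1<\dots<i_k\}$ of $\{1,\dots,n\}$ uniformly at random, and let $x\in B^{(n)}$ have the coordinates $x_m=\sum_{l:\,i_l\ge m}a_l$. Let $G$ be a $d\times n$ matrix with independent standard normal entries, independent of $x$. Denote by $U$ the event that $x$ is the only point of $B^{(n)}$ with image $Gx$.

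For $0\le k<d\le n$, Godland and Kabluchko~\cite[Proposition~3.17]{GKangles} showed that $\P[U]$ is the right-hand side of~\eqref{eq:faces} divided by $\binom nk$. In other words, $\P[U]=\rho$. As in~\cite[Theorem~5.1]{KS}, Theorem~\ref{thm:weak} therefore translates into the following statement.

\begin{theorem}
Fix $k\in\N_0$. Suppose that $n=n(d)\ge d$ satisfies $(\log n)/d\to\gamma\in[0,\infty]$ as $d\to\infty$. Then $\P[U]\to1$ if $(k+\frac12)\gamma<1$, and $\P[U]\to0$ if $(k+\frac12)\gamma>1$. If $(k+\frac12)\log n=d+c\sqrt d+o(\sqrt d)$ with $c\in\R$, then $\P[U]\to\Phi(-c)$.
\end{theorem}

Proposition~\ref{prop:faces} also gives a version for finite sizes: the probability of recovery from $d$ measurements differs from $\P[Y_n<d]$ by at most $k^2/n$.

\end{document}
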